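\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\PM}{\pi_{\rm PM}}
\newcommand{\MAP}{\pi_{\rm MAP}}
\newcommand{\Jef}{\pi_{\rm J}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}

\title{Exact matching prior pairs:\\ when a Maximum A Posteriori estimate is a posterior mean\\ at every sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A matching prior pair makes the posterior mean under one prior agree asymptotically with the Maximum A Posteriori (MAP) estimate under another. We ask when the agreement is exact at every sample size. For a scalar parameter we give the complete answer, over all regular analytic models, all parameterizations, and all smooth positive priors. The priors must be conjugate, and there are only two types of model. In the first, the score is linear in the parameter up to a fixed factor. In the second, the log-likelihood traces a parabola or a hyperbola, and the parameter enters through the identity, log, or logit link. In particular, this determines when the maximum likelihood estimate is a posterior mean for all sample sizes. In every dimension, we show that exact matching forces the maximum likelihood estimate and the observed information to be jointly sufficient. For canonical parameters, exact matching is equivalent to a condition on the volumes of Kullback--Leibler balls, which no pair of priors satisfies in logistic regression.
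\end{abstract}

\noindent\textbf{\textit{Keywords:}} Bayesian inference, Characterization, Conjugate prior, Information geometry, Sufficiency

\section{Introduction}

The mean and the mode of the posterior distribution are the standard Bayesian point estimates. The mean requires integration. The mode, or Maximum A Posteriori (MAP) estimate, is a penalized likelihood estimate and requires optimization. \citet{OY} connect the two through matching prior pairs. These are pairs $(\PM,\MAP)$ for which the posterior mean under $\PM$ and the MAP estimate under $\MAP$ differ by $o_p(n^{-1})$ at sample size $n$. In their two worked examples, a normal precision and a Poisson mean with gamma priors, the two estimates turn out to be equal for every sample. The asymptotic theory does not say where else this can happen. For a flat $\MAP$, this is a basic question on the relation between Bayesian and likelihood inference: in which models is the maximum likelihood estimate (MLE) the posterior mean under a single prior, whatever the sample size?

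This paper settles both questions for a scalar parameter (Theorem \ref{thm:scalar}). We treat the model, its parameterization, and both priors as unknown, subject only to regularity conditions, and find exactly two types of solution. The first contains the mean parameters of regular exponential families and their linear fractional transforms. The second is a short list of exceptional models, including the median of a log-normal distribution and Fisher's problem of the Nile. In both types the priors are necessarily conjugate, and matching at infinitely many sample sizes implies matching at all of them.

For a parameter of any dimension $d$, we prove a theorem of Darmois--Koopman--Pitman type \citep{Koopman} in which sufficiency is a conclusion rather than a hypothesis (Theorem \ref{thm:suff}). If even one exact pair exists, the log-likelihoods span a space of dimension at most $d(d+3)/2$ modulo constants, and this bound is sharp. We also give a necessary and sufficient condition for canonical parameters (Theorem \ref{thm:canonical}). It shows that no choice of fixed priors makes the matching of \citet{OY} exact in logistic regression. We do not obtain a list of all solutions for $d\ge2$; Section \ref{sec:vector} shows that they are far more numerous than for $d=1$.

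The scalar classification has a geometric form. The log-likelihoods define a convex plane curve, and exact matching means that the two ends of every chord of this curve carry balanced posterior weights. Long chords force the priors to be conjugate. Short chords then give an alternative: either the affine curvature of the curve is half the Schwarzian derivative of the parameter, or both are constant. In the latter case the curve is a conic.

Several lines of earlier work are related. \citet{Jewell} and \citet{DY} show that conjugate priors give a linear posterior expectation of the mean parameter of an exponential family, and the latter characterize conjugate priors by this linearity. Their integration by parts is what makes our first type exact, but their converse presupposes the model, the parameter, and the form of the estimate. \citet{GL} introduce priors whose posterior mean matches the MLE asymptotically; see \citet{MY} and \citet{SY} for recent asymptotic results. \citet{G11}, \citet{GM}, and \citet{GN} represent posterior means exactly as penalized estimates, with a penalty that depends on the noise level, and \citet{Liu} asks whether one penalty can serve two noise levels. The closest classification we know is that of \citet{Bartlett}. They show that, among one-parameter natural exponential families, Jeffreys prediction coincides with normalized maximum likelihood only for the normal, gamma, and Tweedie $3/2$ families. Their criterion is the case of Theorem \ref{thm:canonical} with $d=1$ and a flat $\MAP$. Like them, and like the work on exact saddlepoint approximations \citep{Daniels,BJ}, we extract differential equations from a Laplace expansion. Here the unknown model and the unknown prior require separate arguments.

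Section \ref{sec:main} states the results and gives examples. Section \ref{sec:proofs} proves the theorems.

\section{Exact matching prior pairs}\label{sec:main}

\subsection{Preparation}

Let $\Theta\subset\R^d$ be open and convex, and let $p(y\,;\,\theta)$, $\theta\in\Theta$, be positive densities on a sample space $\mathcal Y$. Observations are independent and identically distributed. Put $l_y(\theta)=\log p(y\,;\,\theta)$. A \emph{sample log-likelihood} is a finite sum $l_{y(1)}+\dots+l_{y(n)}$. The central object is the space of functions on $\Theta$ given by
\[
\V=\spn\bigl(\{1\}\cup\{l_y: y\in\mathcal Y\}\bigr).
\]
We call a prior $\MAP$ \emph{conjugate} if $\log\MAP\in\V$. A function $f$ is \emph{peaked} at $m$ if $\nabla^2f(m)$ is negative definite and the supremum of $f$ outside any neighborhood of $m$ is less than $f(m)$.

We assume the following regularity conditions throughout.
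\begin{itemize}
\item[A1.] Each $l_y$ is real analytic on $\Theta$.
\item[A2.] At each $\theta$, the scores $\nabla l_y(\theta)$ span $\R^d$ and have mean zero, and the Fisher information $g(\theta)=-\mathrm E_\theta[\nabla^2l_Y(\theta)]$ is positive definite.
\item[A3.] The points at which some sample log-likelihood is peaked are dense in $\Theta$.
\item[A4.] For each $y$ there is a sample log-likelihood $f$ such that $f$ and $f+l_y$ are bounded above.
\end{itemize}
Condition A3 is a weak form of consistency of the MLE. Condition A4 holds if each $l_y$ is bounded above. All four hold in a regular exponential family, by which we mean a full minimal family with an open natural parameter space \citep{Brown}, once a null set is removed from $\mathcal Y$.

A prior is a positive $C^\infty$ density with respect to $d\theta$, possibly improper, that does not depend on $n$. For a sample with log-likelihood $f$, the posterior mean exists if $\int(1+|\theta|)e^f\PM\,d\theta<\infty$. The MAP estimate exists if $f+\log\MAP$ has a unique global maximizer in $\Theta$. We consider only pairs for which both estimates exist for at least one sample.

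A pair \emph{matches at sample size $n$} if the two estimates are equal for every sample in $\mathcal Y^n$ for which both exist. It is \emph{exact} if it matches at every sample size. We write
\[
h=\log\MAP,\qquad \rho=\PM/\MAP,\qquad \Jef=(\det g)^{1/2}.
\]

\subsection{Main results}

We start with a restriction on general models. We then classify all solutions for a scalar parameter, and finally treat canonical parameters of any dimension.

\begin{thm}\label{thm:suff}
Suppose that some pair matches at infinitely many sample sizes. Then every $f\in\V$ whose gradient and Hessian both vanish at some point is constant. Consequently,
\[
\dim\V\le 1+\frac{d(d+3)}{2},
\]
and two samples with the same MLE and the same observed information have proportional likelihoods. The model determines the ratio $\rho$ up to a constant factor.
\end{thm}

The bound is attained by normal linear regression with known variance and random covariates, where $\V$ consists of all polynomials of degree at most two. Among regression models, this is essentially the only possibility.

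\begin{cor}
Let $y=(x,z)$, where the covariate $x$ ranges over an open subset of $\R^d$ and has a law free of $\theta\in\R^d$. Suppose that the conditional log-density of $z$ is $\phi_z(x^\top\theta)$. Then an exact pair exists if and only if every $\phi_z$ is a polynomial of degree at most two.
\end{cor}

\begin{proof}
If an exact pair exists, $\V$ is finite dimensional. It therefore contains the derivatives of $\phi_z(x^\top\theta)$ with respect to $x$, and in particular $\theta_1^3\phi_z'''(x^\top\theta)$. The value, gradient, and Hessian of this function vanish at $\theta=0$, so $\phi_z'''=0$. Conversely, two flat priors form an exact pair when the log-likelihood is quadratic.
\end{proof}

Now let $d=1$. Both estimates are equivariant under affine changes of $\theta$, so we may assume that $\Theta$ is $\R$, $(0,\infty)$, or $(0,1)$. In these three cases define
\[
\sigma(\theta)=\theta,\qquad \sigma(\theta)=\log\theta,\qquad \sigma(\theta)=\log\frac{\theta}{1-\theta},
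\]
respectively. The following classification is our main result.

\begin{thm}\label{thm:scalar}
Let $d=1$. The following statements about a pair $(\PM,\MAP)$ are equivalent.
\begin{itemize}
\item[(a)] It matches at infinitely many sample sizes.
\item[(b)] It is exact.
\item[(c)] The prior $\MAP$ is conjugate, and one of the following holds.

\emph{Type I.} There is a positive function $v$ such that
\[
\V=\Bigl\{f:\ f'(\theta)=\frac{A-B\theta}{v(\theta)}\ \text{for some }A,B\in\R\Bigr\},
\qquad \frac{\PM}{\MAP}\propto\frac1v,
\]
and $\int|\theta-m|\,v(\theta)^{-1}d\theta$ diverges at both ends of $\Theta$ for $m\in\Theta$.

\emph{Type II.} Either $\V=\spn\{1,\sigma,\sigma^2\}$ or $\V=\spn\{1,e^{\alpha\sigma},e^{-\alpha\sigma}\}$ for some $\alpha>0$, and
\[
\frac{\PM}{\MAP}\propto\Bigl(\frac{d\sigma}{d\theta}\Bigr)^{3/2}.
\]
\end{itemize}
Under these conditions, the posterior mean exists whenever the MAP estimate does.
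\end{thm}

\begin{rem}
A flat prior is conjugate. Hence a scalar model has an exact pair if and only if its MLE is the posterior mean under a single prior at every sample size. That prior is $1/v$ in Type I and $(d\sigma/d\theta)^{3/2}$ in Type II. These are therefore all the cases in which a moment matching prior in the sense of \citet{GL} is exact.
\end{rem}

In the next corollary, families are identified up to affine changes of the sufficient statistic. The Tweedie $3/2$ family consists of Poisson sums of exponential variables. Its cumulant function is $\psi(u)=-c/u$ for $u<0$, with $c>0$.

\begin{cor}\label{cor:exp}
Let $\theta$ parameterize a regular one-parameter exponential family with mean parameter $\eta$. An exact pair exists if and only if one of the following holds:
\begin{itemize}
\item[(i)] $\theta$ is a linear fractional function of $\eta$;
\item[(ii)] the family is normal with known variance, and $\sigma(\theta)$ is affine in $\eta$;
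\item[(iii)] the family is Tweedie $3/2$, and $\sigma(\theta)$ is affine in $\log\eta$.
\end{itemize}
In particular, the canonical parameter has an exact pair precisely in the normal, gamma, and Tweedie $3/2$ families.
\end{cor}

\begin{proof}
Let $u$ be the canonical parameter and $\psi$ the cumulant function. Then $\V=\spn\{1,u,\psi\}$, and the derivatives of its elements form the space $(du/d\theta)\spn\{1,\eta\}$. This space has the form $v^{-1}\spn\{1,\theta\}$ exactly in case (i). The divergence condition then holds, because the Kullback--Leibler divergence from a fixed member of a regular family tends to infinity at both ends.

In Type II, $u$ is a strictly monotone element of $\V$ and $\sigma$ ranges over $\R$. For the first space, $u$ is affine in $\sigma$ and $\psi$ is quadratic, which is (ii). For the second, $u=c_0+c_1e^{\alpha\sigma}+c_2e^{-\alpha\sigma}$ with $c_1c_2\le0$. The case $c_1c_2=0$ is (iii). If $c_1c_2<0$, then $\psi=c\sqrt{1+u^2}$ up to an affine change of $u$ and an affine summand. The mean is then bounded, so the support is bounded and $e^\psi$ is entire, which is false. Conversely, (ii) and (iii) are of Type II.

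Finally, $\psi'$ is linear fractional in $u$ only for the normal and gamma families, and $\theta=-u$ satisfies (iii) in the Tweedie $3/2$ family.
\end{proof}

\begin{cor}
A location model $p(y-\theta)$ on $\R$ has an exact pair if and only if $p$ is normal or $p(z)\propto\exp\{-c\cosh\alpha(z-z_0)\}$ with $c,\alpha>0$.
\end{cor}

\begin{proof}
These are the location densities of Type II. In Type I, the space $\spn\{1/v,\theta/v\}$ is translation invariant, so its Wronskian $v^{-2}$ is an exponential function. The divergence condition makes $v$ constant, and $p$ is normal.
\end{proof}

We turn to a regular exponential family of any dimension, with canonical parameter $\theta$ and cumulant function $\psi$. Put
\[
K_m(\theta)=\psi(\theta)-\psi(m)-\nabla\psi(m)^\top(\theta-m),\qquad
\tilde h_m(\theta)=h(\theta)-h(m)-\nabla h(m)^\top(\theta-m).
\]
The function $K_m$ is the Kullback--Leibler divergence from $p(\cdot\,;m)$, and its sublevel sets are compact.

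\begin{thm}\label{thm:canonical}
For the canonical parameter of a regular exponential family, the following statements about a pair are equivalent.
\begin{itemize}
\item[(a)] It matches at infinitely many sample sizes.
\item[(b)] It is exact.
\item[(c)] We have $\PM/\MAP\propto\Jef$, and for every $c>0$ the weighted volume
\[
\mathrm{Vol}_m(c)=\int_{\{K_m\le c\}}e^{\tilde h_m}\,\Jef\,d\theta
\]
does not depend on the center $m$.
\end{itemize}
If such a pair exists, there is a constant $C$ such that
\begin{equation}\label{eq:bound}
|m|\le C\int|\theta|\,e^{-K_m(\theta)}\Jef(\theta)\,d\theta\qquad(m\in\Theta).
\end{equation}
\end{thm}

\begin{cor}
Consider logistic regression, or log-linear Poisson regression with an intercept, with any fixed design $X$ of full column rank. Let $n$ count independent replicates of the design. No pair of priors on the regression coefficients matches at infinitely many $n$.
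\end{cor}

\begin{proof}
Let $x_i^\top$ be the rows of $X$, and let $\tau_i(\theta)$ be the variance of the $i$th response. The Cauchy--Binet formula gives
\[
\Jef\le\sum_{|S|=d}|\det X_S|\prod_{i\in S}\tau_i^{1/2}.
\]
In logistic regression, $\tau_i\le e^{-|x_i^\top\theta|}$. So $\Jef$ decays exponentially in $|\theta|$, and the right side of \eqref{eq:bound} is bounded in $m\in\R^d$. This is a contradiction.

In Poisson regression, $\psi=\sum_ie^{x_i^\top\theta}$. The inequality $t/2-e^t\le-|t|/2$ shows that $e^{-\psi}\Jef$ decays exponentially. Let the intercept of $m$ tend to $-\infty$, with the other coordinates fixed. Then $\psi(m)$, $\nabla\psi(m)$, and $m^\top\nabla\psi(m)$ tend to zero. For every $\epsilon>0$ we eventually have $e^{-K_m}\le2e^{-\psi+\epsilon|\theta|}$, and \eqref{eq:bound} fails again.
\end{proof}

\subsection{Examples}

Individual examples are elementary to verify, and several are familiar. The content of Theorem \ref{thm:scalar} is that the list is complete.

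\subsubsection{Scalar parameters}

The score of a Poisson mean is $(y-\theta)/\theta$, and the score of the precision of a centered normal distribution is $(1/2-\theta y^2/2)/\theta$. The two exact examples of \citet{OY} are thus the same Type I solution, with $v(\theta)=\theta$. Theorem \ref{thm:scalar} adds that priors of gamma form, proper or not, are the only ones that work there. Type I is not confined to full exponential families: the rate of a censored exponential lifetime has the same space $\V$. The divergence condition matters. The mean of an inverse Gaussian distribution has $v(\theta)=\theta^3$, and it has no exact pair.

For Type II, let $\log y$ be normal with mean $\log\theta$ and known variance. Under the prior $\theta^{-3/2}$, the posterior mean of $\theta$ is the geometric mean of the sample. In the problem of the Nile, an observation consists of independent exponential variables $y_1,y_2$ with rates $\theta$ and $1/\theta$. Under the same prior, the posterior mean is the MLE $(\bar y_2/\bar y_1)^{1/2}$.

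\subsubsection{Vector parameters}\label{sec:vector}

Conjugacy in our sense is no longer necessary when $d\ge2$. Consider independent Poisson variables with means $\lambda_1,\dots,\lambda_d$, and the shrinkage pair used by \citet{OY}:
\[
\MAP(\lambda)=\frac{\prod_i\lambda_i^{\beta_i-1}}{(\sum_i\lambda_i)^{\alpha}},\qquad
\PM(\lambda)=\frac{\MAP(\lambda)}{\prod_i\lambda_i}.
\]
Put $a_i=\beta_i-1+\sum_ty_i(t)$ and $a=\sum_ia_i$. The posterior is proper when all $a_i>0$ and $a>\alpha$. The total $\sum_i\lambda_i$ is then $\mathrm{Gamma}(a-\alpha,n)$, and the proportions are independently $\mathrm{Dirichlet}(a_1,\dots,a_d)$. The penalized likelihood factorizes in the same way, and both estimates of $\lambda_i$ equal $a_i(a-\alpha)/(an)$. This pair is therefore exact, which accounts for the agreement that \citet{OY} observe numerically with $d=100$ and very small $n$.

There are also many more exact parameterizations. Let $y\sim N(\mu,I_d)$, and let $Q$ be any finite measure on the unit sphere that is not supported in an affine hyperplane. Put
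\[
r(\mu)=\int e^{\omega^\top\mu}Q(d\omega),\qquad \theta=\nabla\log r(\mu).
\]
The map $\mu\mapsto\theta$ is an analytic diffeomorphism onto an open convex set. Convolution with $N(0,I_d/n)$ multiplies both $r$ and $\nabla r$ by $e^{1/(2n)}$. Hence, under the prior $r(\mu)d\mu$, the posterior mean of $\theta$ is the MLE $\nabla\log r(\bar y)$. For $d=1$ this is the logit case of Type II. For $d\ge2$ it is an infinite-dimensional family of solutions within one model.

\section{Proofs}\label{sec:proofs}

We make two preparations for a pair that matches at infinitely many sample sizes.

First, multiply both priors by the likelihood of a sample for which both estimates exist. This preserves matching at infinitely many sizes, the ratio $\rho$, and the class of $h$ modulo $\V$. It does not affect condition (c) of Theorem \ref{thm:canonical}, since it changes $\tilde h_m$ by a fixed multiple of $K_m$. We may therefore assume that
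\begin{equation}\label{eq:normalize}
\sup h<\infty,\qquad \int(1+|\theta|)\PM\,d\theta<\infty.
\end{equation}

Second, let $f$ be the log-likelihood of a sample of size $k$, peaked at $m_0$. By A4, there are samples of two consecutive sizes whose log-likelihoods are bounded above. Unions of copies of them have sizes in every residue class modulo $k$. So there is a sample log-likelihood $f_*$, bounded above, such that the pair matches at the sample size of $Nf+f_*$ for infinitely many $N$. We call these samples a \emph{test sequence} at $m_0$. By \eqref{eq:normalize}, both estimates exist for large $N$, and their common value $m_N$ tends to $m_0$. Outside any neighborhood of $m_0$, the posterior mass and absolute first moment are exponentially small in $N$.

\subsection{General models}

\begin{proof}[Proof of Theorem \ref{thm:suff}]
We use the following identity, which is proved afterwards.

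\begin{lem}\label{lem:det}
If $f\in\V$ and $\nabla f(m)=0$, then
\begin{equation}\label{eq:det}
\nabla(\det\nabla^2f)(m)=2\det\nabla^2f(m)\,\nabla\log\rho(m).
\end{equation}
\end{lem}

Fix a point of $\Theta$ and take it as the origin. The pairs $(\nabla f(0),\nabla^2f(0))$ with $f\in\V$ form a finite-dimensional linear space, which therefore contains the expectation of $(\nabla l_Y(0),\nabla^2l_Y(0))$. By A2, there is $f_0\in\V$ with $\nabla f_0(0)=0$ and $\nabla^2f_0(0)=-g$, where $g=g(0)$. Applied to $f_0$, identity \eqref{eq:det} determines $\nabla\log\rho(0)$. This proves the last assertion. By A2 there are also $f_1,\dots,f_d\in\V$ whose gradients at $0$ form a basis.

Suppose that a nonconstant $f\in\V$ has zero gradient and Hessian at $0$. By A1, the Taylor series of $f-f(0)$ starts with a nonzero homogeneous polynomial $P$ of degree $j\ge3$. Fix $x\in\R^d$ and $t\in\R$. The gradient of $f_0+t\epsilon^{2-j}f$ at $\epsilon x$ is $O(\epsilon)$. Hence there are coefficients $c_i=O(\epsilon)$ such that
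\[
F=f_0+t\epsilon^{2-j}f+\sum_{i=1}^dc_if_i
\]
has zero gradient at $\epsilon x$. As $\epsilon\to0$,
\[
\nabla^2F(\epsilon x)\to-g+t\nabla^2P(x),\qquad \epsilon\nabla^3F(\epsilon x)\to t\nabla^3P(x).
\]
Apply \eqref{eq:det} to $F$ at $\epsilon x$, multiply by $\epsilon$, and let $\epsilon\to0$. We obtain
\[
\nabla_x\det\{g-t\nabla^2P(x)\}=0.
\]
Since $\nabla^2P(0)=0$, this determinant equals $\det g$ for all $x$ and $t$. All eigenvalues of the symmetric matrix $g^{-1/2}\nabla^2P(x)g^{-1/2}$ therefore vanish. Thus $P=0$, a contradiction.

It follows that $f\mapsto(f,\nabla f,\nabla^2f)(m)$ is injective on $\V$ for every $m$. This gives the remaining assertions.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:det}]
First let $f$ be a sample log-likelihood peaked at $m$, and put $H=-\nabla^2f$. Along a test sequence, Taylor's theorem and the Laplace method \citep{TKK} give
\begin{align*}
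\hat\theta_{\rm MAP}&=m+N^{-1}H(m)^{-1}\nabla(f_*+h)(m)+o(N^{-1}),\\
\hat\theta_{\rm PM}&=m+N^{-1}H(m)^{-1}\nabla\bigl(f_*+h+\log\rho-\tfrac12\log\det H\bigr)(m)+o(N^{-1}).
\end{align*}
Equating them yields \eqref{eq:det}. This is the comparison made by \citet{OY}, with observed derivatives in place of expected ones.

Now let $f\in\V$ be arbitrary with $\nabla f(m)=0$. By A2 and A4, there are sample log-likelihoods $f_1,\dots,f_k$, bounded above, whose span $L$ contains $f$ up to a constant and whose gradients span $\R^d$ near $m$. By A3, choose a peaked sample log-likelihood $f_0$ whose peak is close to $m$. For small $\epsilon_1,\dots,\epsilon_k>0$, the function $f_\epsilon=f_0+\sum_i\epsilon_if_i$ is strictly concave on a fixed small ball and is peaked at a point of that ball. Identity \eqref{eq:det} holds at this peak when the $\epsilon_i$ are rational, because a multiple of $f_\epsilon$ is then a sample log-likelihood. By continuity it holds for all small positive $\epsilon_i$.

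Fix such an $f_\epsilon$, with peak $m'$, and let $\tilde f\in L$ satisfy $\nabla\tilde f(m')=0$. For small $|t|$, the function $f_\epsilon+t\tilde f$ has the same form and the same peak. Both sides of \eqref{eq:det} for this function are polynomials in $t$. Their coefficients of $t^d$ give \eqref{eq:det} for $\tilde f$ at $m'$. Finally, let $m'\to m$. Since the gradients of $L$ span $\R^d$ at $m$, we can choose $\tilde f$ converging to $f$ in $L$, up to a constant. This proves the lemma.
\end{proof}

\subsection{Scalar parameters}

\begin{proof}[Proof of Theorem \ref{thm:scalar}]
Clearly (b) implies (a).

\smallskip\noindent\textbf{Step 1: (c) implies (b).}
Let $f$ be the sum of $h$ and a sample log-likelihood. Then $f\in\V$, and the posterior under $\PM$ is proportional to $e^f\rho$. Suppose that $f$ has a unique maximizer $m$.

In Type I, $f'=-B(\theta-m)/v$ with $B>0$, so $f\to-\infty$ at both ends. The function $(\theta-m)e^f/v=-(e^f)'/B$ is therefore absolutely integrable, with integral zero. Thus the posterior mean exists and equals $m$.

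In Type II, put $t=\sigma-\sigma(m)$. Up to a constant, $f$ is $-Bt^2$ or $-B\cosh\alpha t$ with $B>0$. The measure $(\theta-m)(d\sigma/d\theta)^{3/2}d\theta$ is proportional to $t\,dt$ for the identity link, and to $\sinh(t/2)\,dt$ for the other two links. Again $(\theta-m)e^f\rho$ is absolutely integrable, and its integral vanishes by symmetry.

\smallskip\noindent\textbf{Step 2: The balance condition.}
Assume (a) from now on. By Theorem \ref{thm:suff} and A2, the map $f\mapsto(f,f',f'')(m)$ is a bijection from $\V$ onto $\R^3$ for every $m$. Let $D_m\in\V$ correspond to $(0,0,1)$. Let $h_m$ be $h$ minus the element of $\V$ that agrees with $h$ to second order at $m$. If $f\in\V$ and $(f+h)'(m)=0$, then
\begin{equation}\label{eq:decomp}
f+h=\text{const}+h_m-\tau D_m,\qquad \tau=-(f+h)''(m).
\end{equation}
Define
\[
W_m(\theta)=\frac{(\theta-m)\rho(\theta)e^{h_m(\theta)}}{D_m'(\theta)},\qquad W_m(m)=\rho(m),
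\]
so that
\begin{equation}\label{eq:W}
(\theta-m)\rho e^{h_m}\,d\theta=W_m\,dD_m.
\end{equation}
Equation \eqref{eq:W} can be used in any coordinate. Multiplying $D_m$ by a positive constant only rescales $W_m$. We need two lemmas, whose proofs follow the present one.

\begin{lem}\label{lem:balance}
The functions $\rho$ and $h$ are analytic, and $\V=\spn\{1,u,\psi\}$ with $du/d\theta>0$ and $d^2\psi/du^2>0$. For every $m$, the function $D_m$ tends to infinity at both ends of $\Theta$, and
\begin{equation}\label{eq:balance}
W_m(a)=W_m(b)\quad\text{whenever}\quad D_m(a)=D_m(b).
\end{equation}
\end{lem}

\begin{lem}\label{lem:conj}
We have $h\in\V$, and hence $h_m=0$ for all $m$.
\end{lem}

In \eqref{eq:balance}, the points $a$ and $b$ are the ends of a chord of the curve $(u,\psi)$ parallel to the tangent at $m$.

\smallskip\noindent\textbf{Step 3: Short chords.}
We use the classical affine arclength $s$ of this curve, defined by $ds=(d^2\psi/du^2)^{1/3}du$. In Steps 3 and 4, primes denote derivatives in $s$. We have $u'\psi''-\psi'u''=1$, so the derivatives of the elements of $\V$ are exactly the solutions of an equation
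\[
\xi''+\kappa\xi=0.
\]
The function $\kappa$ is the affine curvature. Write $\rho\,d\theta=r\,ds$.

Fix $m$, put $t=s-s(m)$, and let $\kappa_0,\kappa_1$ be the values of $\kappa,\kappa'$ at $m$. Rescale $D_m$ so that $D_m''=1$ at $m$. Then
\[
\xi:=D_m'=t-\frac{\kappa_0}{6}t^3-\frac{\kappa_1}{12}t^4+O(t^5).
\]
The coordinate $x=\operatorname{sign}(t)\sqrt{2D_m}$ and its derivative $J=dx/ds$ satisfy
\[
x=t-\frac{\kappa_0}{24}t^3-\frac{\kappa_1}{60}t^4+O(t^5),\qquad
J=1-\frac{\kappa_0}{8}x^2-\frac{\kappa_1}{15}x^3+O(x^4).
\]
By the two lemmas, $W_m=(\theta-m)r/\xi$ is an even function of $x$. Its linear term vanishes, which gives $\theta''/(2\theta')+r'/r=0$ at $m$. As $m$ is arbitrary,
\begin{equation}\label{eq:r}
r^2\theta'=\text{const}.
\end{equation}
The left side is the Wronskian of $r$ and $\theta r$. Both functions therefore solve
\[
\zeta''+q\zeta=0,\qquad q:=-r''/r.
\]
Here $q$ is half the Schwarzian derivative of $\theta$ with respect to $s$.

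Put $\delta=\kappa-q$, and normalize $W_m$ as $W=1+w_2x^2+w_4x^4+\cdots$. The two differential equations give $(\xi^2W')'=\delta\xi^2W$. Since $\xi=xJ$, this reads
\[
\delta=\frac{1}{x^2JW}\,\frac{d}{dx}\Bigl(x^2J^3\frac{dW}{dx}\Bigr).
\]
With constants $C_1,C_2,C_3$ whose values are not needed,
\[
x^2J^3\frac{dW}{dx}=2w_2x^3+C_1x^5-\frac25w_2\kappa_1x^6+O(x^7),\qquad
\frac1{JW}=1+C_2x^2+\frac{\kappa_1}{15}x^3+O(x^4),
\]
and therefore
\[
\delta=6w_2+C_3x^2-2w_2\kappa_1x^3+O(x^4).
\]
There is no linear term, so $\delta'$ vanishes at $m$. As $m$ is arbitrary, $\delta$ is a constant, equal to $6w_2$. The cubic term must then vanish too. We conclude that
\[
\delta\ \text{is constant}\qquad\text{and}\qquad\delta\,\kappa'=0.
\]

\smallskip\noindent\textbf{Step 4: Identification of the two types.}
Suppose that $\delta=0$. Then $r$ and $\theta r$ span the derivatives of $\V$. Equivalently, $\rho\,d\theta$ and $\theta\rho\,d\theta$ span the differentials of its elements. This is Type I with $v=1/\rho$. The divergence condition holds because $D_m\to\infty$ at both ends.

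Suppose that $\delta\ne0$. Then $\kappa$ and $q$ are constant, and $D_m$ is an entire function of $s$. Since it tends to infinity at both ends, $s$ ranges over $\R$ and $\kappa\le0$. Thus $\V$ is spanned by $1,s,s^2$ or by $1,e^{\sqrt{-\kappa}\,s},e^{-\sqrt{-\kappa}\,s}$.

The equation $r''+qr=0$ has the positive solution $r$ on $\R$, so $q=-\lambda^2$ with $\lambda\ge0$. If $\lambda=0$, then $r$ is constant, and $\theta$ is affine in $s$ by \eqref{eq:r}. If $\lambda>0$, then $r=c_1e^{\lambda s}+c_2e^{-\lambda s}$ with $c_1,c_2\ge0$. By \eqref{eq:r}, $\theta$ is then affine in $e^{\pm2\lambda s}$ or in $\tanh\lambda(s-s_0)$ for some $s_0$. In each case $\sigma(\theta)$ is affine in $s$, and $\rho=r\,ds/d\theta\propto(d\sigma/d\theta)^{3/2}$. This is Type II.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:balance}]
Primes now denote derivatives in $\theta$.

\smallskip\noindent\textbf{Step 1: Local balance.}
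The function $D_m$ is a combination of a fixed basis of $\V$, with coefficients analytic in $m$. Lemma \ref{lem:det} gives $2\rho'(m)/\rho(m)=D_m'''(m)$, so $\rho$ is analytic.

Let $I_m$ be the largest open interval around $m$ on which $D_m'$ vanishes only at $m$. Then $x=\operatorname{sign}(\theta-m)\sqrt{2D_m}$ is an analytic coordinate on $I_m$. Let $w_j(m)$ be the Taylor coefficients of $W_m$ in $x$. They are continuous in $m$.

Take a test sequence at $m_0$. Decomposition \eqref{eq:decomp} holds at $m=m_N$, with $\tau=\tau_N$ of order $N$. The posterior mean is $m_N$, so \eqref{eq:W} shows that
\[
\int_{-\epsilon}^{\epsilon}W_{m_N}\,x\,e^{-\tau_Nx^2/2}\,dx
\]
is exponentially small for a fixed small $\epsilon>0$. Let $j$ be odd, and suppose that $w_i$ vanishes identically for all odd $i<j$. By Taylor's theorem, the integral equals
\[
\sqrt{2\pi}\,j!!\;\tau_N^{-(j+2)/2}\{w_j(m_N)+o(1)\}.
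\]
Hence $w_j(m_0)=0$, and A3 shows that $w_j$ vanishes identically. By induction, this holds for all odd $j$.

We have $h_m=h_m'''(m)x^3/6+O(x^4)$, and the other factors of $W_m$ are jointly analytic in $(m,x)$. The equation $w_3=0$ thus says that $h_m'''(m)$ is analytic in $m$. Moreover,
\[
h_m'''(m)=h'''(m)-\beta_2(m)h''(m)-\beta_1(m)h'(m),
\]
where $\beta_1,\beta_2$ are analytic functions determined by $\V$. So $h$ solves a linear differential equation with analytic coefficients and is analytic. Consequently, $W_m$ is analytic in $x$ on $I_m$ and has no odd Taylor coefficients. This proves \eqref{eq:balance} for $a,b\in I_m$.

\smallskip\noindent\textbf{Step 2: Global shape.}
Let $\mathcal M$ be the set of points that are both the posterior mean and the MAP estimate of some sample. Test sequences show that $\mathcal M$ is dense. Let $c_-$ and $c_+$ be the limits of $D_m$ at the left and right ends of $I_m$. We claim the following, together with its mirror image.
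\begin{itemize}
\item[($*$)] If $m\in\mathcal M$, $I_m$ reaches the right end of $\Theta$, and $c_+\le c_-$, then $I_m=\Theta$ and $c_+=c_-$.
\end{itemize}
Indeed, $\int(\theta-m)\rho e^{h_m-\tau D_m}d\theta=0$ for some $\tau$, with absolute convergence. By Step 1, the part with $\theta>m$ cancels the part over $\{\theta\in I_m:\theta<m,\ D_m(\theta)<c_+\}$. The integrand is negative on the rest of $\Theta\setminus\{m\}$, which must therefore be a null set. This proves ($*$).

If a sample log-likelihood is peaked at $m$, then $D_m>0$ away from $m$. By A3 and continuity, $D_m\ge0$ for every $m$. Let $\varphi(m)$ be a continuous polar angle of $D_m$ in the plane $\V/\R$. Differentiating $D_m'(m)=0$ in $m$ gives $(\partial_mD_m)'(m)=-1$. So $\partial_mD_m$ is independent of $D_m$ in this plane, and $\varphi$ is strictly monotone. Also, $D_m'(m')=0$ if and only if $\varphi(m')-\varphi(m)$ is a multiple of $\pi$. In that case $D_m=\text{const}+cD_{m'}$. Since $D_{m'}\ge0$, the point $m'$ is a global minimizer of $D_m$ for an even multiple, and a global maximizer for an odd multiple.

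The minimizer of $D_m$ is unique for a dense set of $m$, so the range of $\varphi$ has length at most $2\pi$. Suppose that its length exceeds $\pi$, and take $m\in\mathcal M$ close enough to the right end of $\Theta$. Then $I_m$ reaches that end, while its left endpoint lies in $\Theta$ and maximizes $D_m$. This contradicts ($*$).

The range of $\varphi$ is therefore an open interval of length at most $\pi$. So some nonconstant $u\in\V$ is parallel to no $D_m$ in $\V/\R$, which means that $u'$ never vanishes. Take $u'>0$ and complete $1,u$ to a basis $1,u,\psi$. By Theorem \ref{thm:suff}, $d^2\psi/du^2$ never vanishes, and we take it positive.

Now $I_m=\Theta$ for all $m$, and ($*$) gives $c_+=c_-$ for $m\in\mathcal M$. In other words, $\psi-\eta u$ has equal limits at the two ends for a dense set of slopes $\eta$ in the range of $d\psi/du$. Suppose that these limits were finite for one such $\eta$. By convexity, $u$ and $\psi$ would then have finite limits at both ends, and equality could hold for only one $\eta$. So the limits are infinite. Convexity again shows that $D_m\to\infty$ at both ends for every $m$.
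\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:conj}]
We use $u$ as the coordinate, with range $U$. Thus $m,a,b\in U$, primes denote derivatives in $u$, and $\theta=\theta(u)$ is increasing. Write $\rho\,d\theta=k\,du$ and $\nu=h''/\psi''$. After rescaling $D_m$, we have
\begin{align*}
D_m(u)&=\psi(u)-\psi(m)-\psi'(m)(u-m),\\
h_m(u)&=h(u)-h(m)-h'(m)(u-m)-\nu(m)D_m(u).
\end{align*}
We must show that $\nu$ is constant.

Let $d\mu_m=e^{h_m}k\,du$. For $c>0$, let $a<m<b$ be the two solutions of $D_m=c$. Put $\overline W(c)=W_m(a)=W_m(b)$ and $M(c)=\mu_m([a,b])$. By \eqref{eq:W} and \eqref{eq:balance},
\begin{equation}\label{eq:cap}
\int_a^b\{\theta-\theta(m)\}\,\chi(D_m)\,d\mu_m=0\qquad\text{for every continuous }\chi.
\end{equation}

\smallskip\noindent\textbf{Case 1: $U$ is unbounded.}
Differentiate \eqref{eq:cap} in $m$, with $\chi=1$ and $c$ fixed. We have
\[
\partial_mh_m=-\nu'(m)D_m,\qquad \partial_mb=\frac{\psi''(m)(b-m)}{D_m'(b)},\qquad \partial_ma=\frac{\psi''(m)(a-m)}{D_m'(a)}.
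\]
The term containing $\partial_mh_m$ vanishes by \eqref{eq:cap}. What remains is
\begin{equation}\label{eq:key}
\theta'(m)\,M(c)=\psi''(m)\,\overline W(c)\,(b-a).
\end{equation}
Differentiation in $c$ gives
\[
\frac{dM}{dc}=\overline W(c)\Bigl\{\frac1{\theta(b)-\theta(m)}+\frac1{\theta(m)-\theta(a)}\Bigr\}.
\]
Hence $d\log M/dc=O(1/(b-a))$ as $c\to\infty$. Since $b-a\to\infty$, it follows that $M(c)=e^{o(c)}$. By convexity of $D_m$, we also have $b-a=O(c)$. So \eqref{eq:key} yields, for some $\gamma>0$ and all $c\ge1$,
\begin{equation}\label{eq:growth}
\gamma/c\le\overline W(c)\le e^{o(c)}.
\end{equation}

Consider the set
\[
\mathcal D=\Bigl\{(T,n)\in\R^2:\int(1+|\theta|)\,e^{Tu-n\psi+h}\,k\,du<\infty\Bigr\},
\]
and put
\[
z(m)=\bigl(\nu(m)\psi'(m)-h'(m),\ \nu(m)\bigr),\qquad e(m)=(\psi'(m),1).
\]
At the point $z(m)+te(m)$, the measure $e^{Tu-n\psi+h}k\,du$ is proportional to $e^{-tD_m}d\mu_m$. The images of $\mu_m$ and $|\theta-\theta(m)|\mu_m$ under $D_m$ are $dM(c)$ and $2\overline W(c)\,dc$. By $M(c)=e^{o(c)}$ and \eqref{eq:growth},
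\begin{equation}\label{eq:edge}
z(m)\notin\mathcal D,\qquad z(m)+te(m)\in\mathcal D\quad(t>0)
\end{equation}
for every $m$.

The cone $\mathcal K=\{te(m):t>0,\ m\in U\}$ is open, and $\mathcal D+\mathcal K\subset\mathcal D$ because every $D_m$ is nonnegative. Direct differentiation gives $z'(m)=\nu'(m)e(m)$. Suppose that $\nu'(m)\ne0$. Then $z(m_1)-z(m)\in\mathcal K$ for some $m_1$ near $m$, and hence $z(m_1)\in z(m)+te(m)+\mathcal K$ for small $t>0$. This puts $z(m_1)$ in $\mathcal D$, contradicting \eqref{eq:edge}. Thus $\nu$ is constant.

\smallskip\noindent\textbf{Case 2: $U$ is bounded.}
Now $\psi$ is bounded below. By \eqref{eq:normalize}, the integrals
\[
F_j(T,n)=\int\theta^j\,e^{Tu-n\psi+h}\,k\,du\qquad(j=0,1)
\]
are holomorphic for $T\in\mathbb C$ and $\operatorname{Re}n>0$. Put $R=F_1/F_0$ and $T_n(m)=n\psi'(m)-h'(m)$. Letting $c\to\infty$ in \eqref{eq:cap}, with an exponential function $\chi$, gives
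\[
R(T_n(m),n)=\theta(m)\qquad(m\in U,\ n>0).
\]
In particular, $T_n$ is injective and its range is an interval. At real arguments, $\partial_TR$ is the covariance of $\theta$ and $u$, which is positive. So $S=-\partial_nR/\partial_TR$ is meromorphic in $T\in\mathbb C$ for each $n>0$. Differentiating the last display in $n$ gives
\[
S(T_n(m),n)=\psi'(m).
\]

For $t>0$, the meromorphic function $G_t(T)=T+tS(T,1)$ thus sends $T_1(m)$ to $T_{1+t}(m)$. The meromorphic function $T-tS(T,1+t)$ sends it back. By the identity theorem, their composition is the identity away from the poles of $G_t$. Hence $G_t$ is injective there. By the open mapping theorem it is an injective meromorphic function on $\mathbb C$, and so it is linear fractional.

If $S(\cdot,1)$ had a finite pole, then $T+tS(T,1)$ would be bounded at infinity for every $t>0$. This cannot hold for two different values of $t$. So $S(\cdot,1)$ is affine, that is, $\psi'=c_1(\psi'-h')+c_2$ for some constants $c_1,c_2$. Since $\psi'$ is not constant, $c_1\ne0$. Therefore $h\in\V$.
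\end{proof}

\subsection{Canonical parameters}

\begin{proof}[Proof of Theorem \ref{thm:canonical}]
Clearly (b) implies (a). We shall use
\begin{equation}\label{eq:dm}
\nabla_mK_m=-g(m)(\theta-m),\qquad \nabla_m\tilde h_m=-\nabla^2h(m)(\theta-m).
\end{equation}
If $\rho\propto\Jef$ and a sample of size $n$ has MAP estimate $m$, then its posterior under $\PM$ is proportional to $e^{\tilde h_m-nK_m}\Jef$.

\smallskip\noindent\textbf{Step 1: (a) implies (c).}
Lemma \ref{lem:det}, applied to $K_m$, gives $\rho\propto\Jef$. Let $\chi\in C_c^\infty(\R)$ equal one near zero. The Laplace method gives
\[
Z(n,m):=\int\chi(K_m)\,e^{\tilde h_m-nK_m}\Jef\,d\theta\sim(2\pi/n)^{d/2}\sum_{j\ge0}z_j(m)\,n^{-j}.
\]
The expansion is locally uniform in $m$ and may be differentiated in $m$. By \eqref{eq:dm}, up to an exponentially small term,
\[
\nabla_mZ=\{ng(m)-\nabla^2h(m)\}\int(\theta-m)\,\chi(K_m)\,e^{\tilde h_m-nK_m}\Jef\,d\theta.
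\]
Along a test sequence, this is exponentially small at $m=m_N$. Induction on $j$ and A3 show, as in Lemma \ref{lem:balance}, that every $\nabla z_j$ vanishes identically.

The coefficient $z_1$ is the sum of $\frac12\tr(g^{-1}\nabla^2h)$ and an analytic function determined by $\psi$. So $h$ solves a linear elliptic equation with analytic coefficients and an analytic right side. Every solution of such an equation is analytic \citep[Theorem 7.5.1]{Hormander}.

For a unit vector $\omega$, the map $t\mapsto\operatorname{sign}(t)\sqrt{2K_m(m+t\omega)}$ has positive derivative and range $\R$, and it is jointly analytic in $(t,\omega)$. Its inverse is therefore jointly analytic as well. Polar coordinates around $m$ show that $x\mapsto\mathrm{Vol}_m(x^2/2)$ is analytic on $[0,\infty)$. Since
\[
Z(n,m)=\int\chi(c)\,e^{-nc}\,d\mathrm{Vol}_m(c),
\]
its Taylor coefficients at $x=0$ are determined by the constants $z_j$. So $\mathrm{Vol}_m$ does not depend on $m$.

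\smallskip\noindent\textbf{Step 2: (c) implies (b).}
For any $\chi\in C_c^\infty(\R)$, the integral $\int\chi(K_m)e^{\tilde h_m}\Jef\,d\theta$ does not depend on $m$. Let $\Lambda$ be the image under $K_m$ of the vector measure $(\theta-m)e^{\tilde h_m}\Jef\,d\theta$. Differentiating in $m$ and using \eqref{eq:dm}, we get
\[
g(m)\int\chi'\,d\Lambda+\nabla^2h(m)\int\chi\,d\Lambda=0.
\]
Thus $\Lambda$ solves the constant-coefficient equation $g(m)\Lambda'=\nabla^2h(m)\Lambda$ on $\R$ in the sense of distributions. It vanishes on the negative half-line, so $\Lambda=0$. Consequently,
\begin{equation}\label{eq:centered}
\int(\theta-m)\,e^{\tilde h_m-nK_m}\Jef\,d\theta=0
\end{equation}
whenever the integral converges absolutely. This proves (b).

\smallskip\noindent\textbf{Step 3: The bound \eqref{eq:bound}.}
By (c), the quantity $Z_n=\int e^{\tilde h_m-nK_m}\Jef\,d\theta$ does not depend on $m$. Each $K_m$ grows at least linearly in $|\theta|$, so \eqref{eq:normalize} shows that $Z_n<\infty$ for some $n$. For the same reason, \eqref{eq:centered} holds for all $m$ with $n+1$ or $n+2$ in place of $n$.

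Put $\Phi=(n+1)\psi-h$. The probability measure $P_m$ with density proportional to $\exp\{\nabla\Phi(m)^\top\theta-\Phi(\theta)\}\Jef(\theta)$ has mean $m$. The symmetrized Kullback--Leibler divergence between $P_m$ and $P_{m'}$ is therefore
\[
\{\nabla\Phi(m)-\nabla\Phi(m')\}^\top(m-m')\ge0.
\]
Hence $\Phi$ is convex, which means that $\tilde h_m\le(n+1)K_m$. Using \eqref{eq:centered} with $n+2$, we conclude that
\[
|m|=\frac1{Z_{n+2}}\Bigl|\int\theta\,e^{\tilde h_m-(n+2)K_m}\Jef\,d\theta\Bigr|
\le\frac1{Z_{n+2}}\int|\theta|\,e^{-K_m}\Jef\,d\theta.\qedhere
\]
\end{proof}

\end{document}
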